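# Adaptive stabilization of $N$-level quantum angular momentum systems with unknown $N$ and unknown measurement gain: fast rotations give a settling time independent of $N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recognizing a prescribed level of a continuously measured spin calls for a detector gain known to a relative accuracy of order $1/N$. Existing robust and adaptive designs also take the dimension $N$ as given. We treat the case where the dimension, frequency, coupling constant, measurement efficiency and initial state are all unknown. We assume that the three continuous parameters lie in a known compact set, and that the control amplitude may grow polynomially with a known upper bound on $N$. A randomized controller then finds $N$ exactly, and the gain to relative accuracy $1/N$, with probability $1-\varepsilon$ in time $C\log(1/\varepsilon)$. The constant $C$ depends neither on $N$ nor on its upper bound. With the same probability, the state subsequently converges to any prescribed eigenstate, at an exponential rate independent of $N$. In the worst case, neither the dependence on $\varepsilon$ nor the order of the accuracy can be improved.

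## I. Introduction

Measurement-based feedback can stabilize every eigenstate of a quantum angular momentum system when the model is known [1], [2]. Model uncertainty has been handled through robustness analysis [3], [4] and parameter estimation [5], [6]. The review [7] lists adaptation and scalable estimation among the open problems. The two are closely linked, because a larger system tolerates a smaller calibration error. In a large atomic ensemble the dimension is uncertain as well, since it is set by the number of atoms [8].

Liang, Amini and Mason [3] showed that the parameter which must be known accurately is the measurement gain. Enami and Ohki [5] proposed to learn it during stabilization. They obtained local convergence under additional assumptions and left global convergence open. Both designs run a model of the correct dimension, and neither bounds the settling time as $N$ grows. This paper asks whether a controller can learn the gain and the dimension from an arbitrary initial state, and how long this takes. With fast rotations, the time turns out to be bounded in $N$.

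### A. Contributions

We assume compact prior bounds on the continuous parameters, and a control amplitude polynomial in an upper bound on $N$. The results are the following.

- A tuning algorithm identifies $N$ exactly, and the gain to relative accuracy $1/N$, with any prescribed confidence in a time independent of $N$ (Theorem 4). This is the main result.
- The resulting adaptive controller reaches any eigenstate from any initial state, with any prescribed confidence and a settling time independent of $N$ (Theorem 5).
- The worst-case orders of the settling time and of the accuracy are optimal (Proposition 6).

### B. Organization

Section II gives the model, earlier work and the problem. Section III presents the algorithm and the two theorems. Section IV proves the lower bounds, and Section V concludes. The longer proofs are in the Appendix.

### C. Notation

$\mathcal S(\mathbb C^N)$ is the set of density matrices, $X^*$ is the adjoint of $X$, and $[X,Y]_-=XY-YX$. The Gaussian law with mean $m$ and variance $v$ is $\mathcal N(m,v)$, and $\mathbf e_\alpha=(\cos\alpha,\sin\alpha)$.

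Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the prior bound $\kappa$ introduced below. The same holds for the constants in $O(\cdot)$ and in the two-sided bound $\asymp$.

## II. Problem Formulation

### A. Measurement-based Feedback Quantum Systems

Let $N=2J+1\ge2$, and let $J_x,J_y,J_z$ be the spin-$J$ matrices, with $[J_x,J_y]_-=\mathrm iJ_z$. In the eigenbasis of any one of them, the other two are tridiagonal with zero diagonal. Their entries linking the eigenvalues $m$ and $m+1$ have modulus $\frac12\sqrt{(J-m)(J+m+1)}$.

As in [3], [5], the conditional state obeys

$$
\begin{aligned}
d\rho={}&\mathrm i[\omega J_z+uJ_y,\rho]_-dt-\tfrac M2[J_z,[J_z,\rho]_-]_-dt\\
&+\theta\,(J_z\rho+\rho J_z-2\,\mathrm{Tr}[J_z\rho]\rho)\,(dy-2\theta\,\mathrm{Tr}[J_z\rho]\,dt).
\end{aligned}\tag{1}
$$

Here $u$ is the input, $y$ is the output, and $\theta=\sqrt{\eta M}$ is the *gain*. The last factor is the increment of a Wiener process. We write $\rho_n$ for the eigenstate of $J_z$ with eigenvalue $J-n$.

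A *controller* chooses a bounded, piecewise constant input from the past output and its own random numbers.

We use the standard linear form of (1) [9]. Let $y$ and $b$ be independent Wiener processes under a reference measure $\mathbb Q$. Let $V(0)=I$ and

$$
dV=\big(\mathrm i\omega J_z+\mathrm iuJ_y-\tfrac M2J_z^2\big)V\,dt+\theta J_zV\,dy+\mathrm i\sqrt{M-\theta^2}\,J_zV\,db. \tag{2}
$$

Then $\mathbb E[f\rho(t)]=\mathbb E_{\mathbb Q}[f\,V(t)\rho(0)V(t)^*]$ for every bounded function $f$ of the controller's data up to time $t$.

### B. Previous Work

The controller of [3] uses a filter with a nominal gain $\hat\theta$. It stabilizes $\rho_{\bar n}$ if $\hat\theta/\theta-1$ lies in an explicit interval. This interval has length of order $1/N$ for the extremal and central targets, and as small as order $1/N^2$ for other targets.

The Robbins–Monro law of [5] tunes $\hat\theta$ by matching the outputs of the plant and the filter. If the two rest in $\rho_n$ and $\rho_m$ with $m\ne J$, the mean estimate tends to $\theta(J-n)/(J-m)$. Output matching alone therefore cannot tell a wrong level from a wrong gain.

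For known models, alternating measurement with corrective rotations goes back to [10], [11]. Yu et al. [12] proved that $O(\log N)$ expected rounds of rotations and ideal projective measurements prepare the central state from $\rho_0$.

### C. Problem Statement

The controller is told only two numbers $\kappa\ge1$ and $N_{\max}$ such that

$$
2\le N\le N_{\max},\qquad |\omega|\le\kappa,\qquad M\le\kappa,\qquad \eta\in(0,1],\qquad \theta\ge1/\kappa. \tag{3}
$$

It is also given a target rule $\bar n(N)\in\{0,\dots,N-1\}$, for example $\bar n=\lfloor N/3\rfloor$. It must identify $(N,\theta)$ and bring the state to $\rho_{\bar n(N)}$, in a time independent of $N$ and $N_{\max}$.

The overall size of the signal is

$$A:=N\theta/2,$$

and the difficulty is to separate its two factors. The natural approach is to resolve neighbouring levels, whose signals differ by $\theta$, and then to double the distance between the compared levels repeatedly. Each doubling costs a time of order one, so this takes a time of order $\log N$. The method below avoids this cost by using interference fringes that are visible in much shorter measurements.

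## III. Proposed Method and Theoretical Results

### A. Elementary Operations

The controller is built from four operations.

- $\mathsf{rot}(\alpha)$, for $|\alpha|\le\pi$: apply $u=-U\,\mathrm{sgn}\,\alpha$ for time $|\alpha|/U$ and ignore the output.
- $\mathsf{read}(\tau)$: apply $u=0$ for time $\tau$ and keep $Y$, the increment of $y$ divided by $2\tau$.
- $\mathsf{wait}(\tau)$: the same, but discard $Y$.
- $\mathsf{reset}$: apply $\mathsf{wait}(T_0)$, $\mathsf{rot}(\beta)$, $\mathsf{wait}(T_0)$. Here $T_0\ge1$, and $\beta$ is drawn with density $\frac12\sin\beta$ on $[0,\pi]$ and then forgotten.

The *state after a routine* means the state averaged over everything that the routine discards. Routines thus act linearly, preserve positivity, and contract the trace distance.

**Lemma 1.** Assume (3).

(i) $\mathsf{read}(\tau)$ has the following description. Adjoin a pointer with position $q$ and wave function $\sqrt g$, where $g$ is the density of $\mathcal N(0,1/(4\tau))$. Adjoin also an independent variable $\varphi_0\sim\mathcal N(-\omega\tau,(M-\theta^2)\tau)$. Apply $e^{-\mathrm i\varphi J_z}$ with $\varphi=\varphi_0-\mathrm i\theta\partial_q$, and measure the position. In the Heisenberg picture,

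$$
Y=\theta J_z+q,\qquad J_x\mapsto J_\varphi:=J_x\cos\varphi-J_y\sin\varphi,\qquad J_y\mapsto J_y\cos\varphi+J_x\sin\varphi. \tag{4}
$$

The law of $\varphi$ is $\mathcal N(-\omega\tau,M\tau)$, and $\mathsf{wait}(\tau)$ is a rotation about the $z$ axis by a random angle with this law.

(ii) Suppose that a routine has at most $K$ rotations. Replacing each by the instantaneous unitary $e^{-\mathrm i\alpha J_y}$ changes the joint state of the data and the system by at most $CKN^2/U$ in trace norm.

(iii) With an instantaneous rotation, the state after $\mathsf{reset}$ is at least $cI/N$, and is within $Ce^{-cT_0}$ of $I/N$ in trace norm.

*Proof.* (i) For $u=0$, the solution of (2) is

$$V(\tau)=e^{-\mathrm i\varphi_0J_z}\big(g(Y-\theta J_z)/g(Y)\big)^{1/2},$$

and $Y$ has density $g$ under $\mathbb Q$. This is the stated operation. The pointer momentum $-\mathrm i\partial_q$ has law $\mathcal N(0,\tau)$, which gives the law of $\varphi$.

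(ii) The uncontrolled generator has norm at most $CN^2$, and a pulse lasts at most $\pi/U$. Apply Duhamel's formula to one pulse at a time.

(iii) Modulo $2\pi$, each of the two $z$ angles has a density that is bounded below and within $Ce^{-cT_0}$ of uniform. With uniform $z$ angles, the three Euler angles give a Haar rotation. By Schur's lemma, this maps every state to $I/N$. ∎

From now on rotations are treated as instantaneous. Part (ii) is applied at the end of each construction.

### B. Proposed Adaptive Parameter Tuning Method

A *trial of scale $s$* is the sequence $\mathsf{read}(s^2)$, $\mathsf{rot}(-\pi/2)$, $\mathsf{read}(s^2)$. Its outcome $X=(Y_1,Y_2)\in\mathbb R^2$ is a coarse measurement of $J_z$ followed by one of $J_x$.

Define $\gamma(\xi)\in[0,2\pi]$ for $\xi\in\mathbb R^2$ by

$$\cos\frac{\gamma(\xi)}2=\cos\frac{\xi_1}2\cos\frac{\xi_2}2 .$$

Near the origin $\gamma^2$ is analytic, and $\gamma^2=|\xi|^2-\xi_1^2\xi_2^2/12+O(|\xi|^6)$. Hence, for small $r\ge0$,

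$$
\gamma(r\mathbf e_\alpha)=r-r^3H(r,\alpha),\qquad H\text{ smooth},\qquad H(0,\alpha)=\frac{\sin^22\alpha}{96}. \tag{5}
$$

Fix a smooth probability density $\psi(r,\alpha)=\psi_1(r)\psi_2(\alpha)$ supported in $1\le r\le2$, $|\alpha-\pi/4|\le\alpha_0$. For a candidate value $p=(A',\theta')$ of $p_*=(A,\theta)$, and with $\xi=sr\mathbf e_\alpha$, put

$$
\Phi_p=\frac{A'}{\theta'}\gamma(\theta'\xi)=A'sr-A'\theta'^2s^3r^3H(\theta'sr,\alpha),\qquad
b_p=\frac{4A'}{\theta'}\sin\frac{\gamma(\theta'\xi)}2. \tag{6}
$$

The test function of this candidate is

$$
F_{s,p}(x)=\mathrm i\iint\psi\,e^{r^2/8}\,b_p\,e^{\mathrm i(\xi\cdot x-\Phi_p)}\,dr\,d\alpha,\qquad x\in\mathbb R^2. \tag{7}
$$

We fix $\psi_1$ first, then a small $\alpha_0$ together with $\psi_2$, and then a small largest scale $s_1\le1/2$. These depend only on $\kappa$.

The algorithm also uses design constants $d,\mu\in(0,1)$, $\Lambda_0\ge2$, and $A_*,K_0,T\ge1$. They are chosen in the proof of Theorem 4. The constants $c,C$ in Propositions 2 and 3 and in Appendix A do not depend on them.

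**Step 1 (rough size).** Repeat $\mathsf{reset}$, $\mathsf{read}(1)$ a total of $K_0$ times. Let $A_0^2$ be three times the sample mean of $Y^2$. If $A_0<A_*$, the system is small: estimate $(N,\theta)$ from the second and fourth sample cumulants, and stop. Otherwise, abandon the run if $A_0>\kappa N_{\max}$, and continue if not.

**Step 2 (open-loop excitation).** Define

$$
\mathbb S=\{2^{-j}s_1:\ j\ge0,\ 2^{-j}s_1\ge\Lambda_0/A_0\},\qquad
w_s=\Big(s^2+\frac1{A_0s}\Big)^{1/2},\qquad \nu_s=w_s^{-3/2}.
$$

Then $w_s\le1$, and two geometric series give

$$
\sum_{s\in\mathbb S}w_s^{1/2}\le C. \tag{8}
$$

Choose an integer $K$ so that $h=T/K$ lies between $c_0N_{\max}^{-4}/2$ and $c_0N_{\max}^{-4}$, for a small constant $c_0$. Since $\nu_s\le A_0^{1/2}$, we have $h\sum_s\nu_s\le1/2$.

Apply $\mathsf{reset}$, and then perform $K$ independent steps. Each step begins with a rotation by a uniform angle in $[-\pi,\pi]$, which is then forgotten. It continues with a trial of scale $s$ with probability $h\nu_s$, and with $\mathsf{wait}(h)$ with the remaining probability.

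By (8), the mean duration of these steps is at most $T+2T\sum_s\nu_ss^2\le CT$. The schedule is drawn in advance, and the run is abandoned if its duration exceeds $100$ times the mean.

**Step 3 (tuning).** On $\mathcal P=[A_0/2,2A_0]\times[1/\kappa,\kappa]$ use the norms

$$\|(\Delta_1,\Delta_2)\|_s=s|\Delta_1|+A_0s^3|\Delta_2|.$$

Let $\mathcal G_s$ be a maximal $\mu$-separated subset of $\mathcal P$ for $\|\cdot\|_s$, and put

$$
S_{s,p}=\frac1{T\nu_s}\sum_{\text{trials of scale }s}F_{s,p}(X).
$$

Start from $\hat p=(A_0,1)$. For $s\in\mathbb S$ in increasing order, update

$$
\hat p\leftarrow\arg\max\{\mathrm{Re}\,S_{s,p}:\ p\in\mathcal G_s,\ \|p-\hat p\|_s\le9d\}. \tag{9}
$$

From the final $\hat p=(\hat A,\hat\theta)$, output $\hat\theta$ and the integer $\hat N\in[2,N_{\max}]$ nearest to $2\hat A/\hat\theta$. An abandoned run outputs $(\hat N,\hat\theta)=(2,1)$.

*Remark.* The linear term of the phase (6) depends on $A'$ alone. The cubic term comes from the noncommutativity of $J_z$ and $J_x$, and it separates $\theta$ from $N$. It reflects the familiar semiclassical oscillations of rotation matrices [13].

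Refining a phase over dyadic scales is borrowed from robust phase estimation [14]. The point here is that the times spent on all the scales have a bounded sum, although the state is never prepared afresh between trials.

### C. Accuracy of the Estimate

In the next two propositions $A_0$ is fixed and $p_*\in\mathcal P$, so that $A_0\asymp N$. Let $\bar F_{s,p}$ be the mean of $F_{s,p}(X)$ for a trial started in $I/N$.

**Proposition 2.** There is a constant $d_0\in(0,1]$ such that, for $s\in\mathbb S$ and $p\in\mathcal P$ with $\|p-p_*\|_s\le d_0$,

$$
c\|p-p_*\|_s^2-\frac C{\Lambda_0}\ \le\ 1-\mathrm{Re}\,\bar F_{s,p}\ \le\ C\|p-p_*\|_s^2+\frac C{\Lambda_0}. \tag{10}
$$

*Proof.* The state $I/N$ is a uniform mixture of eigenstates of $J_z$, and the first readout does not disturb them. Therefore

$$
\mathbb E\,e^{\mathrm i\xi\cdot X}=e^{-|\xi|^2/(8s^2)}\,\frac1N\mathrm{Tr}\big[e^{\mathrm i\theta\xi_1J_z}e^{\mathrm i\theta\xi_2J_x}\big].
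$$

The product represents an element of $SU(2)$ whose spin-$\frac12$ trace is $2\cos(\gamma(\theta\xi)/2)$. Its spin-$J$ character is $\sin(N\gamma/2)/\sin(\gamma/2)$. Thus $\mathbb E\,e^{\mathrm i\xi\cdot X}=2e^{-r^2/8}\sin(\Phi_{p_*})/b_{p_*}$, and

$$
\bar F_{s,p}=\iint\psi\,\frac{b_p}{b_{p_*}}\Big(e^{\mathrm i(\Phi_{p_*}-\Phi_p)}-e^{-\mathrm i(\Phi_{p_*}+\Phi_p)}\Big)dr\,d\alpha .
$$

This identity is exact. It involves neither $\omega$ nor the individual values of $M$ and $\eta$.

By (5), $b_p=2A'sr(1+s^2\tilde b)$, where $\tilde b$ is a smooth function of $(\theta',s,r,\alpha)$. Hence

$$b_p/b_{p_*}=1+O\big(\|p-p_*\|_s/(A_0s)\big).$$

The phase $\Phi_{p_*}+\Phi_p$ has first $r$-derivative at least $cA_0s$ and second $r$-derivative $O(A_0s)$. One integration by parts bounds its contribution by $C/(A_0s)$. Since $A_0s\ge\Lambda_0$,

$$
\mathrm{Re}\,\bar F_{s,p}=\iint\psi\cos(\Phi_p-\Phi_{p_*})\,dr\,d\alpha+O(1/\Lambda_0).
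$$

On the support of $\psi$, (5) and (6) give

$$
\partial_{A'}\Phi_p=sr\,(1+O(s^2)),\qquad
\partial_{\theta'}\Phi_p=-\tfrac1{48}A'\theta's^3r^3\,(1+O(s+\alpha_0)).
$$

Integrating along the segment from $p_*$ to $p$ yields

$$
\Phi_p-\Phi_{p_*}=\beta_1r+\beta_2r^3+O\big((s_1+\alpha_0)\|p-p_*\|_s\big),
$$

where $\beta_1,\beta_2$ are numbers with $|\beta_1|+|\beta_2|\asymp\|p-p_*\|_s$.

The functions $r$ and $r^3$ are linearly independent in $L^2(\psi_1dr)$. So, for small $\alpha_0$ and $s_1$, we have $\iint\psi\,(\Phi_p-\Phi_{p_*})^2\asymp\|p-p_*\|_s^2$. For small $d_0$ the phase difference is at most $1$ in modulus, and $1-\cos v\asymp v^2$ on $[-1,1]$. This proves (10). ∎

The trials act on one trajectory and are strongly dependent. The next result controls all scales at once.

**Proposition 3.** Suppose that $\mu\le d\le1/17$, and that the $K$ steps start from $I/N$ and are all performed. With probability at least $1-C/(\mu^6T)$,

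$$
|S_{s,p}-\bar F_{s,p}|\le\mu^2
$$

holds simultaneously for all $s\in\mathbb S$ and all $p\in\mathcal G_s$ with $\|p-p_*\|_s\le17d$.

*Proof.* See Appendix A. ∎

**Theorem 4.** For every $\kappa\ge1$ and $a\in(0,1)$ there is a constant $C=C(\kappa,a)$ with the following property. For every $N_{\max}$ and $\varepsilon\in(0,1/2)$, there is a controller with $|u|\le CN_{\max}^6$ that stops by time $C\log(1/\varepsilon)$ and outputs $(\hat N,\hat\theta)$ such that

$$
\mathbb P\Big(\hat N=N\ \text{ and }\ \Big|\frac{\hat\theta}\theta-1\Big|\le\frac aN\Big)\ge1-\varepsilon
$$

for every system satisfying (3) and every $\rho(0)\in\mathcal S(\mathbb C^N)$.

*Proof.* We first show that one run of Steps 1–3 succeeds with probability at least $3/4$. For the moment, assume that each reset produces exactly $I/N$.

*Choice of $d$, $\mu$ and $\Lambda_0$.* If $p_*\in\mathcal P$ and $\|\hat p-p_*\|_{s_1}\le d$, then $|\hat A-A|\le Cd$ and $|\hat\theta-\theta|\le Cd/N$. Consequently $|2\hat A/\hat\theta-N|\le Cd$. Fix $d\le d_0/17$ so small that these bounds imply success. Let $\mu$ be a small constant multiple of $d$. Choose $\Lambda_0$ so that the term $C/\Lambda_0$ in (10) is at most $\mu^2$.

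*Step 1.* The readings are independent copies of $\theta m+q$, with $m$ uniform on $\{-J,\dots,J\}$ and $q\sim\mathcal N(0,1/4)$. Thus $3\mathbb EY^2=A^2+(3-\theta^2)/4$ and $\mathbb EY^4\le CA^4$. For large $K_0$, with probability at least $0.99$,

$$
|A_0^2-A^2|\le(d/\Lambda_0)A^2+\kappa^2. \tag{11}
$$

Fix $A_*\ge\Lambda_0/s_1$ so large that $8\kappa\Lambda_0^3/A_*^2\le4d$, and that (11) together with $A_0\ge A_*$ implies $|A/A_0-1|\le2d/\Lambda_0$.

If $A_0<A_*$, then (11) bounds $N$ by a constant $N_*$. The second and fourth cumulants of $Y$ are

$$
\frac14+\frac{\theta^2(N^2-1)}{12}\qquad\text{and}\qquad-\frac{\theta^4(N^4-1)}{120}.
$$

They determine $(N^2+1)/(N^2-1)$, and hence $(N,\theta)$. On the compact set $\{2,\dots,N_*\}\times[1/\kappa,\kappa]$, this continuous injection has a uniformly continuous inverse. After enlarging $K_0$, the best fit to the sample cumulants within this set fails with probability at most $0.01$ whenever $N\le N_*$.

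*Steps 2 and 3.* Suppose that $A_0\ge A_*$ and that (11) holds. Then $p_*\in\mathcal P$ and $A_0\le\kappa N_{\max}$. The smallest scale is less than $2\Lambda_0/A_0$, so at that scale the initial value satisfies $\|\hat p-p_*\|_s\le8d$.

Choose $T$ so that the event of Proposition 3 has probability at least $0.99$, and work on that event. Assume that $\|\hat p-p_*\|_s\le8d$ before the update at scale $s$. All candidates in (9) are then within $17d$ of $p_*$, and one of them is within $\mu$. By (10), the maximizer satisfies

$$c\|\hat p-p_*\|_s^2\le C\mu^2+4\mu^2 .$$

Since $\mu/d$ is small, $\|\hat p-p_*\|_s\le d$. It follows that $\|\hat p-p_*\|_{2s}\le8d$. By induction the final estimate is within $d$ of $p_*$ at scale $s_1$, as required. By Markov's inequality, the schedule is abandoned with probability at most $0.01$.

*Removing the idealizations.* There are at most $K_0+1$ resets and $CN_{\max}^4$ rotations, where $C$ now depends on $(\kappa,a)$. By Lemma 1, a large constant $T_0$ and an amplitude $U=CN_{\max}^6$ change the success probability by at most $0.02$. The pulses then add at most one unit of time. Thus one run has duration at most $C(\kappa,a)$ and succeeds with probability at least $3/4$ from every state.

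Finally, perform an odd number of runs, of order $\log(1/\varepsilon)$, and output the median of each estimate. Each run succeeds with probability at least $3/4$ given the past. By Azuma's inequality, more than half of them succeed with probability at least $1-\varepsilon$. ∎

### D. Global Convergence Property

After tuning, the controller alternates between a preparation routine and a sequential test with $u=0$. It starts again whenever the test rejects the target. Retrying in this way follows the switching idea of [1].

**Theorem 5.** For every $\kappa\ge1$ there are constants $C,\lambda>0$ with the following property. Let $N_{\max}$, a target rule $\bar n(\cdot)$ and $\varepsilon\in(0,1/2)$ be given, and put $t_\varepsilon=C\log(1/\varepsilon)$. There is a controller with $|u|\le CN_{\max}^6$ such that, for every system satisfying (3) and every initial state, there is an event $E$ of probability at least $1-\varepsilon$ with

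$$
\mathbb E\big[\mathbf 1_E\,(1-\mathrm{Tr}[\rho(t)\rho_{\bar n(N)}])\big]\le Ce^{-\lambda(t-t_\varepsilon)},\qquad t\ge t_\varepsilon. \tag{12}
$$

On $E$, $\rho(t)\to\rho_{\bar n(N)}$ almost surely. In particular, the mean infidelity is at most $2\varepsilon$ for all $t\ge C'(\kappa)\log(1/\varepsilon)$.

*Proof.* See Appendix B. ∎

For every target, the proof needs only a relative gain error of at most $1/(4N)$. This matters because, as we show next, an error of order $1/N^2$ cannot be attained in bounded time.

## IV. Limits of Performance

**Proposition 6.** The following hold for every controller.

(i) If $N=3$ and $\rho(0)=I/3$, then $\mathbb E[1-\mathrm{Tr}[\rho(t)\rho_{\bar n}]]\ge\frac13e^{-2\theta^2t}$.

(ii) Consider two systems with gains $\theta$ and $\theta'$. Suppose that they have the same $N$, $\omega$ and $M-\theta^2$, and the same pure initial state. Then the laws of the controller's data up to time $t$ are within $J|\theta-\theta'|\sqrt t$ in total variation.

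Hence the worst-case settling time is at least of order $\log(1/\varepsilon)$. Also, an accuracy $o(1/N)$ over an interval of gains is impossible in bounded time, even when $N$ is known.

*Proof.* (i) The spin matrices are traceless, so (2) gives

$$|\det V(t)|=e^{-\theta^2t\,\mathrm{Tr}[J_z^2]}=e^{-2\theta^2t}.$$

By Hadamard's inequality, the product of the diagonal entries of $VV^*/3$ is at least $e^{-4\theta^2t}/27$. By Hölder's inequality, the same bound holds for the product of their $\mathbb Q$-means, which are the mean populations. If the mean infidelity is $\epsilon$, that product is at most $\epsilon^2/4$.

(ii) We use the overlap argument of [15]. Drive both versions of (2) by the same $y$, $b$ and random numbers, and hence by the same input. Let $\phi,\phi'$ be the resulting unnormalized vectors. Itô's formula gives

$$
\frac d{dt}\mathbb E_{\mathbb Q}\langle\phi',\phi\rangle=-\tfrac12(\theta-\theta')^2\,\mathbb E_{\mathbb Q}\langle\phi',J_z^2\phi\rangle .
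$$

The probability densities $\|\phi\|^2$ and $\|\phi'\|^2$ therefore have Hellinger affinity at least $1-(\theta-\theta')^2J^2t/2$. An affinity $\mathfrak a$ implies a total variation distance of at most $\sqrt{1-\mathfrak a^2}$. ∎

## V. Conclusion and Future Work

With compact prior bounds and fast rotations, a continuously measured spin reveals its dimension and its detector gain in a time that does not grow with its size. Every eigenstate can then be reached from every initial state, with prescribed confidence, on the same time scale.

The results concern scaling in the model (1). The constants are large, the exponent in the amplitude bound is not optimized, and no numerical experiments are reported. It remains open whether Theorem 4 holds with an amplitude independent of $N_{\max}$, and how much atom loss the interference fringes can tolerate.

## Appendix A: Proof of Proposition 3

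Fix $s\in\mathbb S$ and $p=(A',\theta')\in\mathcal P$ with $\|p-p_*\|_s\le1$. Write $F=F_{s,p}$ and $w=w_s$.

We show that $F(X)$ is small unless the trial starts near $J_y=0$. Up to a summable error, all the statistics then share one random factor, namely the time that the trajectory spends there.

**Lemma 7.** For all $x\in\mathbb R^2$,

$$
|F(x)|\le\frac Cw\Big(1+\frac{\big||x|^2-A'^2\big|}{N^2w^2}\Big)^{-1}.
$$

*Proof.* Put $\Lambda=A's\ge1$, so that $w^2\asymp s^2+1/\Lambda$. In the variable $z=r\mathbf e_\alpha$, we have $F(x)=\Lambda\,\mathcal I(f)$, where

$$
\mathcal I(f)=\int f(z)e^{\mathrm i\Lambda\Theta(z)}dz,\qquad
\Theta=\frac{z\cdot x}{A'}-|z|+s^2G,\qquad G=\theta'^2r^3H(\theta'sr,\alpha).
$$

The amplitude $f$ is supported in the support of $\psi$, and each of its derivatives is uniformly bounded. We claim that every such amplitude satisfies

$$
|\mathcal I(f)|^2\le\frac C{\Lambda(1+\Lambda s^2)}. \tag{13}
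$$

Suppose first that $|x/A'-\mathbf e_{\pi/4}|\ge2\alpha_0$. Then $\nabla\Theta=x/A'-\mathbf e_\alpha+O(s^2)$ has norm at least $\alpha_0/2$, and the second derivatives of $\Theta$ are bounded. One integration by parts gives $|\mathcal I|\le C/\Lambda$, which implies (13).

Otherwise $x/A'=\varrho\,\mathbf e_\beta$, with $\varrho\in[1/2,2]$ and $\beta=\pi/4+O(\alpha_0)$. Use the coordinates $r$ and $v=\sqrt{2r}\sin((\alpha-\beta)/2)$, on a rectangle $1\le r\le2$, $|v|\le C\alpha_0$. In these coordinates

$$
\Theta=(\varrho-1)r-\varrho v^2+s^2G,\qquad \partial_r^2G=\theta'^2\big(r/16+O(\alpha_0+s)\big)\ge c,
$$

and all derivatives of $G$ are bounded.

We now use the standard squaring argument for oscillatory integrals [16]. Write $|\mathcal I|^2$ as an integral, over displacements $\delta=(\delta_1,\delta_2)$, of oscillatory integrals in $(r,v)$ with phase

$$
\Omega=\Lambda\big(\Theta(r+\delta_1,v+\delta_2)-\Theta(r,v)\big).
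$$

This phase satisfies

$$
\partial_v\Omega=-2\Lambda\varrho\,\delta_2+O(\Lambda s^2|\delta|),\qquad
|\partial_r\Omega|\ge\Lambda s^2(c|\delta_1|-C|\delta_2|).
$$

Its derivatives of order two and higher are $O(\Lambda s^2|\delta|)$.

Put $B=\Lambda(s^2|\delta_1|+|\delta_2|)$, and let $C_1$ be a large constant. If $|\delta_2|\ge C_1s^2|\delta|$, then $|\partial_v\Omega|\ge cB$. If not, then $|\partial_r\Omega|\ge cB$, because $s_1$ is small. Three integrations by parts in the corresponding variable bound the inner integral by $C(1+B)^{-3}$. Integrating over $|\delta_1|\le1$ and $\delta_2\in\mathbb R$ proves (13). In particular, $|F|\le C/w$.

For the decay, put $\Phi=\Lambda(|z|-s^2G)$. Apply $-\nabla^2-\Lambda^2$ to $e^{\mathrm isz\cdot x}$ and integrate by parts. This gives $s^2(|x|^2-A'^2)F(x)=\Lambda\,\mathcal I(f^\sharp)$, where

$$
f^\sharp=(|\nabla\Phi|^2-\Lambda^2)f+2\mathrm i\nabla\Phi\cdot\nabla f+\mathrm i(\nabla^2\Phi)f-\nabla^2f .
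$$

The function $f^\sharp$ and each of its derivatives are $O(\Lambda^2s^2+\Lambda)=O(\Lambda^2w^2)$. Applying (13) to $f^\sharp/(\Lambda^2w^2)$ gives $\big||x|^2-A'^2\big|\,|F(x)|\le CN^2w$. ∎

Let $\mathbb E_k$ denote expectation for a trial started in the eigenstate of $J_y$ with eigenvalue $k$.

**Lemma 8.** We have

$$
\mathbb E_k|F(X)|\le\frac{Cw}{w^2+k^2/N^2}. \tag{14}
$$

Consequently, for a trial started in $I/N$, $\mathbb E|F(X)|\le C$ and $\mathbb E|F(X)|^2\le C/w$.

*Proof.* By (4), the two readings are the commuting observables $Y_1=\theta J_z+q_1$ and $Y_2=\theta J_\varphi+q_2$. Let $\Psi$ be the product of the initial eigenvector and the pointer states. The positions $q_i$ have variance $1/(4s^2)$, and $1/s\le CN$. Hence

$$
\big\|\big(Y_1^2+Y_2^2-\theta^2(J_z^2+J_\varphi^2)\big)\Psi\big\|\le CN/s .
$$

The identity $J_x^2+J_y^2+J_z^2=J(J+1)$ gives

$$
J_z^2+J_\varphi^2=J(J+1)-J_y^2-\sin^2\!\varphi\,(J_x^2-J_y^2)-\sin\varphi\cos\varphi\,(2J_xJ_y-\mathrm iJ_z).
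$$

Since $\varphi\sim\mathcal N(-\omega s^2,Ms^2)$, the last two terms applied to $\Psi$ have norm at most $C(N^2s^2+Ns(|k|+1))$.

Moreover, $\theta^2J(J+1)=A^2-\theta^2/4$, $|A'^2-A^2|\le CN/s$, and $N/s\le CN^2w^2$. Together these bounds yield

$$
\mathbb E_k\big(|X|^2-A'^2+\theta^2k^2\big)^2\le C\big(Nw|k|+N^2w^2\big)^2 .
$$

For $|k|\le Nw$, (14) follows from $|F|\le C/w$. For $|k|>Nw$, Chebyshev's inequality shows that $\big||X|^2-A'^2\big|<\theta^2k^2/2$ has probability at most $CN^2w^2/k^2$. Outside that event, Lemma 7 gives $|F(X)|\le CN^2w/k^2$. This proves (14). The last assertions follow by averaging over $k$, since $Nw\ge c$. ∎

A forgotten uniform rotation removes the off-diagonal entries in the eigenbasis of $J_y$. The retained data therefore have the same law as if $J_y$ were measured projectively at the start of each step, with results $k_1,k_2,\dots$.

The eigenvalues are simple, so $(k_i)$ is a Markov chain. Given the whole past, step $i$ acts on the eigenstate $k_i$. An averaged step is a mixture of unitaries. Hence the transition matrix $P$ is doubly stochastic, and the chain is stationary with the uniform law.

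Put $\sigma_k=(J-k)(J+k+1)$ for $-J\le k<J$. The operation $\mathsf{wait}(h)$ moves $k$ to $k+1$ with probability $Mh\sigma_k/4+O(h^2N^4)$. It is chosen with probability at least $1/2$. So, for small $c_0$,

$$
P(k,k+1)\ge ch\,\sigma_k. \tag{15}
$$

The next estimate is of Kipnis–Varadhan type [17].

**Lemma 9.** Suppose that $\sum_kv(k)=0$. Put $W(k)=\frac1N\sum_{l\le k}v(l)$ and $\|v\|_-^2=N\sum_{k<J}|W(k)|^2/\sigma_k$. Then

$$
\mathbb E\Big|\frac1K\sum_{i=1}^Kv(k_i)\Big|^2\le\frac CT\|v\|_-^2 .
$$

*Proof.* We may take $v$ real. Use the inner product of the uniform law, and set

$$\mathcal E(f)=\frac1N\sum_{k<J}\sigma_k\,(f(k+1)-f(k))^2 .$$

We need three inequalities:

$$
\langle f,(I-P)f\rangle\ge ch\,\mathcal E(f),\qquad
|\langle f,v\rangle|\le\mathcal E(f)^{1/2}\|v\|_-,\qquad
\mathrm{Var}(f)\le2\mathcal E(f).
$$

The first follows from (15), because its left side equals $\frac1{2N}\sum_{k,l}P(k,l)(f(k)-f(l))^2$. The second follows from summation by parts.

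For the third, let $k_\circ\in\{0,\frac12\}$ be a central eigenvalue. By Cauchy–Schwarz, $(f(k)-f(k_\circ))^2\le N\mathcal E(f)\sum\sigma_l^{-1}$, where the sum runs over the links $(l,l+1)$ between $k$ and $k_\circ$. Each link separates $m_l=\min(J-l,J+l+1)$ points from $k_\circ$, and $m_l/\sigma_l\le2/N$. Now average over $k$.

The chain is irreducible, so $(I-P)f=v$ has a solution of mean zero. The three inequalities give $\langle f,v\rangle\le C\|v\|_-^2/h$ and $\|f\|^2\le C\|v\|_-^2/h^2$. Write

$$
\sum_{i=1}^Kv(k_i)=\sum_{i=1}^K\big(f(k_{i+1})-Pf(k_i)\big)+f(k_1)-f(k_{K+1}).
$$

The martingale increments have second moment $\|f\|^2-\|Pf\|^2\le2\langle f,v\rangle$. The sum therefore has second moment at most $C(K/h+1/h^2)\|v\|_-^2$. Divide by $K^2$ and use $Kh=T\ge1$. ∎

*Proof of Proposition 3.* Let $\Gamma(k)=\mathbb E_kF(X)$, whose uniform mean is $\bar F_{s,p}$. Define

$$
D(k)=N\,\mathbf 1\{k=k_\circ\},\qquad \ell=\frac1K\sum_{i=1}^KD(k_i).
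$$

The variable $\ell$ depends on neither $s$ nor $p$. For $v=D-1$ we have $|W(k)|=m_k/N$, so $\|v\|_-\le1$. Lemma 9 gives

$$
\mathbb E|\ell-1|^2\le C/T. \tag{16}
$$

For $v=\Gamma-\bar F_{s,p}D$, the number $NW(k)$ is, up to sign, the sum of $\Gamma$ over the side of the link $(k,k+1)$ that does not contain $k_\circ$. By (14),

$$
|W(k)|\le C\min(1,Nw/|k|)\ \text{ for all }k,\qquad |W(k)|\le Cw\,m_k/N\ \text{ for }|k|\ge J/2 .
$$

Since $\sigma_k\ge cN^2$ for $|k|<J/2$, and $\sigma_k\ge m_k^2$ always, we obtain $\|v\|_-^2\le Cw$.

Finally, $S_{s,p}-\frac1K\sum_i\Gamma(k_i)$ is the average of the martingale differences

$$
\frac{\mathbf 1\{\text{step }i\text{ is a trial of scale }s\}\,F(X_i)}{h\nu_s}-\Gamma(k_i).
$$

By Lemma 8, this average has second moment at most $C/(wT\nu_s)=Cw^{1/2}/T$. Together with Lemma 9, this gives

$$
\mathbb E\,|S_{s,p}-\ell\,\bar F_{s,p}|^2\le Cw_s^{1/2}/T. \tag{17}
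$$

At each scale, at most $C/\mu^2$ points of $\mathcal G_s$ lie within $17d$ of $p_*$, and these points are deterministic. Also $|\bar F_{s,p}|\le C$. Apply Chebyshev's inequality once to (16), and to (17) for each such pair $(s,p)$. By (8), the total failure probability is at most $C/(\mu^6T)$. ∎

## Appendix B: Proof of Theorem 5

Run the controller of Theorem 4 with $a=1/4$, and let $E$ be the event that it succeeds. On $E$ the controller knows $J$, and

$$
J\,|\theta/\hat\theta-1|\le1/4. \tag{18}
$$

The routines below use only $J$, $\hat\theta$ and $\kappa$. Each has at most $CN$ rotations. Symbols introduced in a proof are local to it.

**Lemma 10.** Let $B\ge1$ be an integer and let $m=J-n$ be a level. There is a routine of duration $B+1$ with the following property. If the initial state gives probability $\pi_0$ to $|J_z-m|\le B$, then the final state is at least $c(\kappa,B)\,\pi_0\,\rho_n$.

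*Proof.* In this proof constants may depend on $B$. Put $L^2=(J-m+1)(J+m+1)$. The nonzero entries of $J_y$ within distance $B+2$ of level $m$ have modulus $\asymp L$.

Take $\alpha=c'/L$ with $c'$ small, and expand $e^{-\mathrm i\alpha J_y}$ to first order with a second-order remainder. From any level within $B$ of $m$, the rotation stays at that level with probability at least $c$. It also moves to each neighbour with probability at least $c$.

The angle of $\mathsf{wait}(1)$ has a density bounded below modulo $2\pi$. So the state after this operation dominates $c$ times the diagonal part of the state before it. Now repeat $\mathsf{wait}(1)$, $\mathsf{rot}(\alpha)$ a total of $B$ times, and finish with $\mathsf{wait}(1)$. ∎

**Lemma 11.** Under (18), a routine of duration at most $C$ maps every state to a state that is at least $c\rho_0$.

*Proof.* We use spin coherent states $|\mathbf n\rangle$, $\mathbf n\in S^2$ [18]. Rotations act on them by rotating $\mathbf n$, and their uniform mixture is $I/N$. In the state $|\mathbf n\rangle$, $J_z$ has mean $Jn_z$ and variance $J(1-n_z^2)/2$.

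In Lemma 1(i), compare $e^{-\mathrm i\varphi J_z}$ with $e^{-\mathrm i\varphi Jn_z}$. For $\tau\le1$, this shows that $\mathsf{read}(\tau)$ on $|\mathbf n\rangle$ is within trace distance

$$
C\sqrt{J\tau(1-n_z^2)} \tag{19}
$$

of a *classical readout*, which leaves $\mathbf n$ unchanged and returns $\theta Jn_z+q$.

*One stage.* Let $B$ be a large integer, and let $B/\sqrt J\le r\le1/B$. Put $R=r\sqrt J$ and $Q=\lfloor\min(1/r,R)^{1/12}\rfloor$. The stage repeats the following two actions at most $Q^4$ times.

1. Apply $\mathsf{rot}(-\pi/2)$, $\mathsf{wait}(r^2/Q^2)$, $\mathsf{rot}(\pi/2)$. This is a random rotation about the $x$ axis.
2. For each $\alpha\in\{jr/10:|j|\le10\}$, apply $\mathsf{rot}(\alpha)$ and $\mathsf{read}(R^{-3})$. If $J-Y/\hat\theta\le R^2/16$, end the stage. Otherwise undo the rotation.

The duration is at most $r^2Q^2+21Q^4R^{-3}\le C/Q$. We claim that a coherent state of polar angle at most $r$ is mapped to within $C/Q$ of a mixture of coherent states of polar angle at most $r/2$.

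First use classical readouts. Write

$$\mathbf n=(\sin\beta_1,\ \cos\beta_1\sin\beta_2,\ \cos\beta_1\cos\beta_2),$$

so that initially $|\beta_1|,|\beta_2|\le r$. Action 1 fixes $\beta_1$. It makes $\beta_2$ a Brownian motion with variance parameter $M$, sampled at intervals $r^2/Q^2$, plus a total drift of at most $\kappa r^2Q^2\le r/20$.

By the reflection principle, the driftless motion hits zero before time $r^2Q^2$ except with probability $C/Q$. At the next sampling time it is within $r/20$ of zero except with probability $C/Q^2$. Then $|\beta_2|\le r/10$, and one of the rotations in action 2 brings the polar angle below $r/4$.

By (18) and Chebyshev's inequality, all the values $J-Y/\hat\theta$ are within $R^2/50$ of $J(1-n_z)$, except with probability $CQ^4/R\le C/Q$. In that case, a polar angle at most $r/4$ ends the stage, and a polar angle above $r/2$ does not. This proves the claim for classical readouts.

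Now replace the true readouts by classical ones, one at a time and in chronological order. The state entering each replaced readout is that of the classical model, whose mean polar angle is at most $CrQ$. By (19), the total error is at most

$$CQ^4\sqrt{JR^{-3}}\;rQ=CQ^5R^{-1/2}\le C/Q .$$

The claim follows.

*The routine.* After a $\mathsf{reset}$ with $T_0=1$, the state dominates $c/B^2$ times a mixture of coherent states of polar angle at most $1/B$. By positivity, it suffices to follow this component.

Run the stages $r=2^{-j}/B$, $j=0,1,\dots$, as long as $r\ge B/\sqrt J$. There may be none. Two geometric series give $\sum1/Q\le CB^{-1/12}$. Fix $B$ so that the total error is at most $1/4$.

A coherent state of polar angle at most $B/\sqrt J$ has $\langle J-J_z\rangle\le B^2/2$. By Markov's inequality, it gives probability at least $3/4$ to $J-J_z\le2B^2$. Our component therefore gives this event probability at least $1/2$. Lemma 10 completes the routine. ∎

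The next lemma is a quantitative form of the measure-and-recentre procedure of [10], [11].

**Lemma 12.** Under (18), for every $\bar n$, a routine of duration at most $C$ maps $\rho_0$ to a state that is at least $c\rho_{\bar n}$.

*Proof.* Put

$$\bar m=J-\bar n,\qquad Z=J_z-\bar m,\qquad L=\sqrt{J^2-\bar m^2},\qquad R=L/\sqrt J,$$

and note that $L\ge R^2$. Apply $\mathsf{rot}(\arccos(\bar m/J))$. The resulting vector $\Psi$ satisfies

$$
\|Z\Psi\|^2=R^2/2,\qquad \mathcal D(\Psi):=\big(\|(J_x-L)\Psi\|^2+\|J_y\Psi\|^2\big)^{1/2}\le\sqrt J .
$$

By Lemma 10, it suffices to reach $|Z|\le B$ with probability at least $1/2$, for a large constant $B$. If $R^{4/3}<B$, this already holds.

Otherwise put $\delta_j=2^{-j}R^{4/3}$ for $j\ge0$. For each $\delta=\delta_j\ge B$ in turn, perform the following step:

- apply $\mathsf{read}(1/\delta)$;
- let $\zeta$ be $Y/\hat\theta-\bar m$, clipped to $[-2\delta,2\delta]$;
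- apply $\mathsf{rot}(\alpha)$ with $\alpha=\arcsin(\zeta/L)$.

Here $|\zeta|/L\le2B^{-1/2}$, and the total duration is at most $2/B$. We keep all pointers, so that the joint state remains a unit vector $\Psi$.

By (4), a readout increases $\mathcal D$ by at most $L\|\varphi\Psi\|\le CL\delta^{-1/2}$. A rotation increases it by at most $CJ\delta/L$. So, throughout step $j$,

$$
\frac{\mathcal D}L\le\frac1R+C\sum_{i\le j}\Big(\delta_i^{-1/2}+\frac{\delta_i}{R^2}\Big)\le C\delta_j^{-1/2}. \tag{20}
$$

Let $\Psi$ be the vector before a step. In the Heisenberg picture, the step changes $Z$ to

$$
Z'=(Z-\zeta)-\frac\zeta L(J_\varphi-L)-(1-\cos\alpha)J_z,
$$

where $\zeta$ commutes with $J_z$ and $J_\varphi$.

Let $\chi$ be the piecewise linear function of $Z$ that equals $1$ for $|Z|\le\delta$ and $0$ for $|Z|\ge2\delta$. The entries of $J_x$ and $J_y$ that meet its support are $O(L)$, because $J\delta\le L^2$. Hence $\|[J_\varphi,\chi]_-\|\le CL/\delta$.

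Each of the three terms of $Z'$, applied to $\chi\Psi$, has norm at most $C\delta^{1/2}$:

- For the first, use (18) and $\|q\Psi\|=\delta^{1/2}/2$. Clipping cannot increase the error on the support of $\chi$.
- For the second, use (20) and the commutator bound.
- For the third, use $J(1-\cos\alpha)\le4\delta^2/R^2\le4\delta^{1/2}$.

Therefore

$$
\|\mathbf 1\{|Z'|>\delta/2\}\Psi\|\le\|(1-\chi)\Psi\|+\frac2\delta\|Z'\chi\Psi\|\le\|\mathbf 1\{|Z|>\delta\}\Psi\|+C\delta^{-1/2}.
$$

Initially $\|\mathbf 1\{|Z|>\delta_0\}\Psi\|\le R/\delta_0=\delta_0^{-1/4}$. Summing over the steps, the final vector satisfies $\|\mathbf 1\{|Z|>B\}\Psi\|\le CB^{-1/4}$. This is at most $1/2$ for large $B$. ∎

*Proof of Theorem 5.* Concatenate the routines of Lemmas 11 and 12, and implement the rotations with $U=CN_{\max}^6$. By Lemma 1(ii), on $E$ this *preparation* has bounded duration and produces a mean target population of at least a constant $c_1>0$ from every state.

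From time $t_\varepsilon$ on, the controller works in cycles. A cycle is one preparation followed by consecutive operations $\mathsf{read}(\tau_1)$. Each reading casts the vote $+1$ if $|Y/\hat\theta-\bar m|<1/2$, and $-1$ otherwise. The cycle ends when the sum of its votes becomes negative. We choose the constant $\tau_1$ so that $\kappa|q|<1/4$ with probability at least $0.9$.

While $u=0$, (2) shows that the output is a Wiener process with drift $2\theta m$, where $m$ is drawn from the populations at the start of the test. The fidelity $\mathcal F(t)=\mathrm{Tr}[\rho(t)\rho_{\bar n}]$ is the posterior probability that $m=\bar m$. Given $m$, the votes are independent, and by (18) each is correct with probability at least $0.9$.

If $m=\bar m$, the test never ends with probability at least $8/9$. By Hoeffding's inequality, it ends at vote $j$ with probability at most $e^{-cj}$. If $m\ne\bar m$, it survives $j$ votes with probability at most $e^{-cj}$.

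Let a cycle start at time $t_i$ and have length $D_i$. On $E$, conditionally on the past at $t_i$, we obtain

$$
\mathbb P(D_i=\infty)\ge\tfrac89c_1,\qquad
\mathbb P(t<D_i<\infty)\le Ce^{-ct},\qquad
\mathbb E\big[(1-\mathcal F(t_i+t))\mathbf 1\{D_i>t\}\big]\le Ce^{-ct}.
$$

For a small constant $\lambda\le c$, the first two bounds give $\mathbb E[e^{\lambda D_i}\mathbf 1\{D_i<\infty\}]\le1-c_1/2$, again conditionally. With $t_0=t_\varepsilon$, it follows that

$$
\mathbb E\big[\mathbf 1_E\,e^{\lambda(t_i-t_\varepsilon)}\mathbf 1\{t_i<\infty\}\big]\le(1-c_1/2)^i .
$$

Summing over the cycle that is running at time $t$ gives

$$
\mathbb E[\mathbf 1_E(1-\mathcal F(t))]\le C\sum_{i\ge0}\mathbb E\big[\mathbf 1_E\mathbf 1\{t_i\le t\}e^{-\lambda(t-t_i)}\big]\le Ce^{-\lambda(t-t_\varepsilon)},
$$

which is (12).

Almost surely on $E$, some cycle never ends. During a test $\mathcal F$ is a bounded martingale, so it converges in that cycle. By (12) its limit is $1$, and hence $\rho(t)\to\rho_{\bar n}$. ∎
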